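# Learning Multiple Subspaces from Fully Permuted Data: How Many Moments Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what it costs to learn a union of $L$ subspaces of dimension $r$ in $\mathbb R^M$ when every column of the data matrix is noisy and fully permuted. For Gaussian columns and noise level $\sigma\to\infty$, the required number of columns has order $\sigma^{2D}$, where $D$ is the lowest order of permutation-invariant moments that determines the model. We estimate $D$ for almost every model. For fixed $r$ and $L$, it equals $2(r\cdot r!\cdot M/2)^{1/r}+O(1)$. For $r\ge\log M$ and $\log L\le M^{1/4}$, it has order $\log^2(LM)$, and it is asymptotic to $\frac{3}{2\pi^2}\log^2L$ if $L$ is superpolynomial in $M$. Thus a single line requires moments of order about $M$, whereas polynomially many large subspaces require only order $\log^2M$.

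## 1 Introduction

### 1.1 Background and Motivation

Xie and Fan (2025) recover a matrix whose columns lie in a union of subspaces after some columns have been partially permuted. Their pipeline learns the subspaces from the clean columns and then uses them to repair the others. They leave fully shuffled data for future work, and they remark that recovery becomes harder as $L$ or $r$ grows.

In de-anonymization, however, the provider may shuffle every column completely and add noise. Can the subspaces still be reconstructed, and how does the cost depend on $L$ and $r$? We show that they can, and that the dependence on $r$ is the reverse of what one would expect.

### 1.2 Related Work

Yao, Peng and Tsakiris (2021) prove that a generic low-rank matrix is determined, up to a row permutation, by its noiseless permuted columns. With heavy noise, individual columns carry little information, and one must average. Bandeira et al. (2023) show that the sample complexity of recovery under a group action is then governed by the lowest identifying moment order; see also Balanov, Bendory and Edidin (2026). For one fixed vector under all coordinate permutations, that order is $M$.

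The closest work on random columns is that of Landa and Shkolnisky (2020), who observe one Gaussian under *cyclic shifts*. They show that order four suffices when $r<\sqrt M$, under a technical condition, and fails at full rank. Without permutations, order six identifies generic centered Gaussian mixtures with a limited number of components (Blomenhofer et al. 2022). These results do not apply to fully permuted columns, whose law has $L\cdot M!$ strongly related components. We know of no earlier determination of the moment order for $r\ge2$, even when $L=1$.

Our interpolation arguments use the tropical method of Draisma (2008), and one construction uses a frameproof code (Boneh and Shaw 1998). Deducing uniqueness from infinitesimal conditions is a familiar theme for secant varieties (Casarotti and Mella 2023). Here we do it with differential operators.

### 1.3 Contributions of This Work

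We determine the moment order up to an additive constant for fixed $r$ and $L$. For large subspaces we determine it up to a constant factor, and we find the exact leading constant when the subspaces are numerous. All upper bounds give global uniqueness.

## 2 Methodology

### 2.1 Problem Formulation

Let $1\le r\le M$. A model is $\theta=(w_k,U_k)_{k=1}^L$, where $w$ is a probability vector and $U_k\in\mathbb R^{M\times r}$. We observe $N$ columns of the form
$$\tilde y=P(U_k\beta+\sigma Z).$$
For each column, $k\sim w$, $\beta\sim\mathcal N(0,I_r)$ and $Z\sim\mathcal N(0,I_M)$ are drawn independently, and $P$ is an arbitrary permutation matrix. The values of $L$, $r$ and $\sigma$ are known. The matrices $U_k$ need not be orthonormal, so the covariance within each subspace is unknown.

Write $\theta'\sim\theta$ if, after relabeling the components, $w'_k=w_k$ and $U'_k=\Pi_kU_kO_k$ for permutation matrices $\Pi_k$ and orthogonal matrices $O_k$. Under uniform shuffling, equivalent models give the same law.

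Let $\Lambda_D$ be the space of symmetric polynomials in $M$ variables of degree at most $D$, and put
$$F_f(\theta)=\sum_kw_k\,\mathbb Ef(U_k\beta).$$
The **moment order** $D(\theta)$ is the least $D$ such that every model $\theta'$ with $F_f(\theta')=F_f(\theta)$ for all $f\in\Lambda_D$ satisfies $\theta'\sim\theta$.

### 2.2 Proposed Method

We use the method of moments with an order $D$ and a bound $B\ge\max_k\|U_k\|$.

**Step 1: Noise Correction.** For each $f$ in a basis of $\Lambda_D$, form the symmetric polynomial $f_\sigma=\exp(-\sigma^2\nabla^2/2)f$. It satisfies $\mathbb Ef_\sigma(x+\sigma Z)=f(x)$.

**Step 2: Moment Estimation.** Let $\widehat F_f$ be the average of $f_\sigma$ over the observed columns. The permutations do not affect it.

**Step 3: Subspace Reconstruction.** Return a minimizer $\hat\theta$ of $\max_f|F_f(\hat\theta)-\widehat F_f|$ subject to $\max_k\|\widehat U_k\|\le B$.

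## 3 Theory for Subspace Reconstruction

We use two assumptions.

**Assumption 1.** The model $\theta$ lies outside a Lebesgue-null set that depends only on $M,r,L$.

**Assumption 2.** The dimension $M$ is sufficiently large, and $\log L\le M^{1/4}$.

Set
$$d_*=\Big(\frac{r\cdot r!\cdot M}{2}\Big)^{1/r},\qquad c_*=\frac3{2\pi^2},\qquad K=r\big(r+1+\lceil\log_2L\rceil\big).$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $M\ge2K^3$, then*
$$2d_*-2r-4\le D(\theta)\le2d_*+24rK^2.$$

*(b) Fix $\varepsilon>0$. If $r\ge\log M$ and Assumption 2 holds with a threshold on $M$ depending only on $\varepsilon$, then*
$$(c_*-\varepsilon)\log^2(LMr)\le D(\theta)\le(c_*+\varepsilon)\log^2L+C_\varepsilon\log^2M.$$

*(c) There are absolute constants $c,C>0$ such that, under Assumption 2 and for every $r$,*
$$c\le\frac{D(\theta)}{M^{1/r}+\log^2(LM)}\le C\log^3M.$$

The next statement converts moment order into sample size. It is the standard principle of Bandeira et al. (2023), adapted to our model.

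**Theorem 2.** *Fix $\theta$ with $D=D(\theta)<\infty$, and let $\sigma\to\infty$.*

*(a) If $N/\sigma^{2D}\to\infty$, the distance from $\hat\theta$ to the class of $\theta$ tends to zero in probability, whatever the permutations are.*

*(b) If $N/\sigma^{2D}\to0$ and the permutations are independent and uniform, there is a fixed $\theta'\not\sim\theta$ such that the total variation distance between the two data laws tends to zero.*

By Theorem 1(a), the moment order is about $M$ for lines, $2\sqrt{2M}$ for planes, and $2(9M)^{1/3}$ for $r=3$. Any fixed number of subspaces has the same leading cost as one. At the other extreme, part (b) shows that a generic $M\times M$ covariance is determined, up to permutation, at order $\Theta(\log^2M)$.

Two obstacles explain these rates. First, moments of order $2d$ see the $M$ rows $u$ of $U_k$ only through polynomials of degree $d$ in $(u,\|u\|^2)$. There are about $2d^r/r!$ of these, against $Mr$ unknowns. This obstacle fades as $r$ grows. Second, symmetric polynomials are indexed by integer partitions, so only $e^{O(\sqrt D)}$ moments have order at most $D$. Most of the work lies in showing that these two counts are nearly attained. All proofs are in the Appendix.

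## 4 Conclusion and Future Directions

A generic union of subspaces can be learned, up to the unavoidable permutations, without a single clean column. At high noise, the exponent of the sample complexity falls from linear in $M$ to polylogarithmic as the subspaces grow.

A factor of at most $\log^3M$ remains for intermediate $r$, and the leading constant in part (b) is open for polynomial $L$. Our results do not cover prescribed null sets of models, such as exactly orthonormal $U_k$. The constants in Theorem 1(b) are large, and we give no efficient algorithm for Step 3. Theorem 2 fixes $\theta$, so it does not control how the prefactor of $\sigma^{2D}$ depends on the dimension.

## Appendix: Theory

### A.1 Notation and Prerequisites

Write $p_e=\sum_ix_i^e$ for the power sums, $m_\mu$ for the monomial symmetric polynomials, and $\Lambda^j$ for the symmetric forms of degree $j$. Put $\Sigma_k=U_kU_k^\top$ and $\mathbb N=\{0,1,\dots\}$. For a multi-index, $|\alpha|=\sum_a\alpha_a$.

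*Generic* means outside a proper complex algebraic subset. A generic property holds at almost every real point. A matrix with polynomial entries that has full rank somewhere has full rank generically.

We use two published results.

- **Partitions** (Hardy and Ramanujan 1918). The number of partitions of $n$ is $\exp\big((1+o(1))\sqrt{n/c_*}\big)$.
- **Generic smoothness** (Hartshorne 1977, III.10.7). Let $\phi$ be a polynomial map on $\mathbb C^n$, and let $Y$ be the closure of its image. There is a nonempty Zariski-open set $Y^\circ$ of smooth points of $Y$ such that $\phi:\phi^{-1}(Y^\circ)\to Y^\circ$ is a submersion.

For $u\in\mathbb R^r$, define
$$V_d=\operatorname{span}\{u^\alpha\|u\|^{2t}:|\alpha|+t\le d\}.$$
Eliminating $u_r^2$ shows that $\alpha_r\in\{0,1\}$ suffices, so $\dim V_d\le2\binom{d+r}r$. By the harmonic decomposition of polynomials, $V_d$ is also spanned by the functions $\|u\|^{2t}h(u)$, where $h$ is a harmonic form of degree $m$ and $m+t\le d$.

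**Lemma 1.** *Suppose that all $w_k>0$ and that no two $\Sigma_k$ are conjugate by a permutation. If $F_f(\theta')=F_f(\theta)$ for every symmetric $f$, then $\theta'\sim\theta$.*

*Proof.* The symmetric moments give all Taylor coefficients of
$$t\mapsto\sum_kw_k\sum_\Pi\exp(t^\top\Pi\Sigma_k\Pi^\top t/2).$$
Exponentials of distinct quadratic forms are linearly independent, as one sees by restricting to a generic line. This determines the $L$ classes of the $\Sigma_k$ and their weights. Finally, $\Sigma_k$ determines $U_k$ up to an orthogonal factor. ∎

### A.2 Lower Bounds

**Proposition 1.** *For almost every $\theta$, any $D\ge D(\theta)$ satisfies*
$$\dim\Lambda_D\ge LMr/2\qquad\text{and}\qquad D\ge2d_*-2r-4.$$

*Proof.* A polynomial map $\mathbb R^n\to\mathbb R^m$ has constant rank near almost every point. Its fiber there is a manifold of dimension at least $n-m$.

Fix $w$ and vary all the $U_k$. The class of $\theta$ is a finite union of $O(r)^L$-orbits. Hence $\dim\Lambda_D\ge L\big(Mr-\binom r2\big)\ge LMr/2$.

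Next vary only $U_1$, with rows $u_i$, and put $d=\lfloor D/2\rfloor$. If $\sum_ae_a\le D$, Wick's formula writes $\mathbb E\prod_{a=1}^m\langle v_a,\beta\rangle^{e_a}$ as a sum of products of at most $d$ inner products $\langle v_a,v_b\rangle$. This function therefore lies in $V_d^{\otimes m}$. Let each $v_a$ range over the rows and sum. Since products of power sums span $\Lambda_D$, the moments depend on $U_1$ only through the sums $\sum_i\psi(u_i)$ with $\psi\in V_d$. Consequently
$$Mr\le\dim V_d+\binom r2\le2\binom{d+r}r+r^2\le2\binom{d+r+2}r\le\frac{2(d+r+2)^r}{r!},$$
and $d\ge d_*-r-2$. ∎

If only the subspaces are wanted, replace $\binom r2$ by $r^2$ in this proof. Both bounds then still hold for $r\le M/2$.

### A.3 From Derivatives to Global Uniqueness

The following lemma turns the equality of finitely many moments into the equality of all of them.

**Lemma 2.** *Let $\mathcal F_0\subset\mathcal F_1\subset\mathcal F$ be linear spaces of polynomials on $\mathbb C^n$, with $\mathcal F_1$ finite-dimensional. Consider a family of linear differential operators of order at most $s$, with polynomial coefficients, that preserve $\mathcal F$ and map $\mathcal F_0$ into $\mathcal F_1$. Suppose that:*

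1. *the smallest invariant subspace containing $\mathcal F_0$ is $\mathcal F$;*
2. *at a generic point $x$, every functional $G\mapsto\sum_{|\alpha|\le s}c_\alpha\partial^\alpha G(x)$ that vanishes on $\mathcal F_0$ vanishes on $\mathcal F$.*

*Then, for generic $x$, any point $x'$ that agrees with $x$ on $\mathcal F_1$ agrees with it on $\mathcal F$.*

*Proof.* Let $\phi$ be the map given by a basis of $\mathcal F_1$, and let $\Omega$ be a nonempty Zariski-open set on which condition 2 holds. Take $x\in\Omega\cap\phi^{-1}(Y^\circ)$ and $x'$ with $\phi(x')=\phi(x)$. The map $\phi$ is a submersion at both points. So there is a biholomorphism $\tau$ from a neighborhood $W$ of $x'$ onto a neighborhood of $x$ in $\Omega$, with $\tau(x')=x$ and $\phi\circ\tau=\phi$.

For an operator $\mathcal D$ in the family and $y\in W$, consider the functional
$$G\mapsto(\mathcal DG)(\tau y)-\mathcal D(G\circ\tau)(y).$$
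It involves only derivatives of $G$ of order at most $s$ at $\tau y\in\Omega$. It vanishes for $G\in\mathcal F_0$, because both $G$ and $\mathcal DG$ are then unchanged by $\tau$. Hence it vanishes on $\mathcal F$.

It follows that $\{G\in\mathcal F:G\circ\tau=G\text{ on }W\}$ is invariant under every $\mathcal D$. This space contains $\mathcal F_0$, so it equals $\mathcal F$. Evaluate at $x'$. ∎

### A.4 Small Subspaces

We first show that the count based on $V_d$ is essentially attained.

**Lemma 3.** *If $2\binom dr\ge Mr$, a generic multiset $\{u_1,\dots,u_M\}\subset\mathbb R^r$ is determined, among multisets of size $M$, by the sums $\sum_i\psi(u_i)$ with $\psi\in V_{d+1}$.*

*Proof.* We claim that $\psi\mapsto(\nabla\psi(u_i))_{i\le M}$ maps $V_d$ onto $\mathbb R^{Mr}$ for generic points.

Put $\operatorname{wt}(\alpha)=\alpha_1+\dots+\alpha_{r-1}+\lceil\alpha_r/2\rceil$. Suppose that $\operatorname{wt}(\alpha)\le d$, and write $\alpha_r=2j+e$ with $e\in\{0,1\}$. Then
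$$\psi_\alpha=u_1^{\alpha_1}\cdots u_{r-1}^{\alpha_{r-1}}u_r^e\|u\|^{2j}$$
lies in $V_d$, and $t^{-\alpha_r}\psi_\alpha(u_1,\dots,u_{r-1},tu_r)\to u^\alpha$ as $t\to\infty$. Full rank is an open condition, so it suffices to prove the claim for the monomials of weight at most $d$.

There are $2\binom dr$ vectors $\gamma\in\mathbb N^r$ with $\gamma_r\ge1$ and $\operatorname{wt}(\gamma)\le d-r+1$. Choose $M$ of them with the same value of $\gamma_1+\dots+\gamma_{r-1}$ modulo $r$. The cells
$$C_\gamma=\{\gamma+\mathbf e_1+\dots+\mathbf e_a:0\le a<r\}$$
are disjoint, because the residue determines $a$. Each consists of $r$ linearly independent vectors of weight at most $d$. Define
$$\omega(y)=y_r^2+\sum_{a<r}y_a(y_a-1)+\sum_{a<b<r}(y_a-y_b)(y_a-y_b-1).$$
For integer $\alpha$, we have $\omega(\alpha-\gamma)\ge0$, with equality exactly on $C_\gamma$. Write $\omega(\alpha-\gamma)=q(\alpha)-\langle v_\gamma,\alpha\rangle-b_\gamma$, where $q$ is the quadratic part of $\omega$.

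Use the $M$ points $(t^{v_{\gamma1}},\dots,t^{v_{\gamma r}})$. Form the square matrix with rows $(\gamma,a)$ and columns $\alpha\in\bigcup C_\gamma$ whose entries are the values of $u_a\partial_au^\alpha$ at these points. After scaling rows and columns, the entries are $\alpha_at^{-\omega(\alpha-\gamma)}$. As $t\to\infty$, this matrix tends to a block-diagonal matrix with invertible blocks. The claim follows.

Apply Lemma 2 with $s=1$ to the functions $\sum_i\psi(u_i)$, taking $\psi\in V_d$ for $\mathcal F_0$, $\psi\in V_{d+1}$ for $\mathcal F_1$, and all polynomials $\psi$ for $\mathcal F$. Use the operators $\sum_iu_{ia}\langle u_i,\nabla_{u_i}\rangle$ for $a\le r$. They replace a homogeneous $\psi$ by $(\deg\psi)u_a\psi$, so condition 1 holds. The claim and the presence of constants give condition 2. Finally, the sums of all polynomials determine the multiset. ∎

Let $H_j$ be the space of forms of degree $j$ in $\beta$. Put $A_j=H_j^L$, with componentwise multiplication, and define
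$$\operatorname{res}_\theta:\Lambda^j\to A_j,\qquad f\mapsto(f(U_k\beta))_{k\le L}.$$

**Lemma 4.** *Let $M\ge2K^3$ and $j_0=3rK^2$. For generic $(U_k)$, the map $\operatorname{res}_\theta$ is onto for every $j\ge j_0$.*

*Proof.* It suffices to give one complex example. Surjectivity for $j_0\le j\le2j_0$ is then generic, and products give all higher degrees.

Put $b=\lceil\log_2L\rceil$, and choose distinct $\epsilon_k\in\{\pm1\}^b$. We prescribe the forms $p_e(U_k\beta)$ for $1\le e\le K$ as follows.

- Degrees $2a-1$ and $2a$ receive $\beta_a^{2a-1}$ and $\beta_a^{2a}$, for $a\le r$.
- Each ordered pair $a\ne c$ is assigned a further degree $e$, which receives $\beta_a^{e-1}\beta_c$.
- Each pair $(a,s)\in[r]\times[b]$ is assigned a further degree $e$, which receives $\epsilon_{ks}\beta_a^e$.

This uses exactly $K$ degrees. Each prescribed form involves at most two variables, so it is a combination of at most $K+1$ powers $\ell^e$ of linear forms. By Newton's identities, the first $K$ power sums of $K$ complex numbers $t_i$ can be chosen freely. Thus $K$ rows $t_i\ell$ can contribute any multiple of $\ell^e$ in degree $e$ and zero in the other degrees up to $K$. In total $K^2(K+1)\le M$ rows suffice, and we set the others to zero.

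Let $|\alpha|\ge j_0$ and $S\subset[b]$, and choose $a$ with $\alpha_a\ge3K^2$. For each $c\ne a$, produce $\beta_c^{\alpha_c}$ from a power of $\beta_c^{2c}$ and fewer than $2r$ copies of the form assigned to $(a,c)$. Multiply by the forms assigned to $(a,s)$ for $s\in S$. The exponent of $\beta_a$ used so far is at most $(2r^2+b)K\le2K^2$. The remaining exponent is at least $K^2\ge4r^2$, so it is a nonnegative integer combination of $2a-1$ and $2a$.

Hence the image contains $\big(\beta^\alpha\prod_{s\in S}\epsilon_{ks}\big)_k$. These vectors span $A_j$. ∎

**Proposition 2.** *If $M\ge2K^3$, then $D(\theta)\le2d_*+8j_0$ for almost every $\theta$.*

*Proof.* Put $d=\lceil d_*\rceil+r$. Then $2\binom{d-1}r\ge Mr$, so Lemma 3 applies with the space $V_d$. Let
$$D=\max\{8j_0,\ 2d+j_0+1\}\le2d_*+8j_0.$$
Take $\theta$ with positive weights and generic $U_k$, and let $\theta'$ have the same moments through order $D$.

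*Matching the components.* Put $\langle a,a'\rangle_w=\sum_kw_k\mathbb E[a_ka'_k]$, so that $F_{fg}(\theta)=\langle\operatorname{res}_\theta f,\operatorname{res}_\theta g\rangle_w$. For $j_0\le j\le4j_0$, this bilinear form on $\Lambda^j$ is the same for both models and has rank $\dim A_j$. Therefore all $w'_k>0$, the map $\operatorname{res}_{\theta'}$ is onto, and the two restriction maps have the same kernel. We obtain linear bijections $T:A_j\to A_j$ with $\operatorname{res}_{\theta'}=T\operatorname{res}_\theta$. Within this range of degrees,
$$T(aa')=T(a)T(a'),\qquad\langle Ta,Ta\rangle_{w'}=\langle a,a\rangle_w.$$

For $j\le3j_0$, the annihilator of $a\in A_j$ in $A_{j_0}$ has dimension $\dim H_{j_0}$ times the number of zero components of $a$. So $T$ preserves that number, and hence permutes the $L$ summands. The permutation does not depend on $j$, because nonzero elements of two summands have nonzero product exactly when their indices agree. Relabel $\theta'$ so that $T$ preserves each summand.

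*Aligning the latent coordinates.* Work in summand $k$, and let $\ell$ be a linear form. The identity $T(\ell a')T(a)=T(a')T(\ell a)$, with $a\in H_{j_0}$, shows that $T(\ell a')/T(a')$ is the same for all nonzero $a'\in H_j$ with $j_0\le j<3j_0$. This rational function is homogeneous of degree one, and its product with every element of $H_{j_0}$ is a polynomial. It is therefore a linear form. It depends linearly and injectively on $\ell$, so it equals $\ell\circ O_k$ for an invertible matrix $O_k$.

Iteration and linearity give $T(a'a)=(a'\circ O_k)T(a)$ for $a\in H_{j_0}$ and $\deg a'\le2j_0$. Thus $Ta'=a'\circ O_k$ in degrees $j_0$ through $2j_0$. Applying the isometry to $\langle v,\beta\rangle^j$ gives
$$w_k\|v\|^{2j}=w'_k\|O_k^\top v\|^{2j}\qquad(j=j_0,\ j_0+1).$$
Hence $O_k$ is orthogonal and $w'_k=w_k$. Replace $U'_k$ by $U'_kO_k^{-1}$. The two restriction maps now agree in degrees $j_0$ through $2j_0$. By taking sums of products, every element of $A_j$ with $j\ge j_0$ is the common restriction of some $f\in\Lambda^j$.

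*Recovering the rows.* Let $u_i$ and $u'_i$ be the rows of $U_k$ and $U'_k$. Comparing the moments of $fp_e$ gives
$$\sum_i\mathbb E[a(\beta)\langle u_i,\beta\rangle^e]=\sum_i\mathbb E[a(\beta)\langle u'_i,\beta\rangle^e]\qquad(a\in H_j,\ j_0\le j\le D-e).$$
Let $h$ be a harmonic form of degree $m$, and let $m+t\le d$. Take $e=m+2t$ and $a=\|\beta\|^{j-m}h$, where $j$ is the least integer with $j\ge\max\{m,j_0\}$ and $j\equiv m\pmod2$. Then $j+e\le2d+j_0+1\le D$.

The mean value property gives $\mathbb E[h(\beta)\exp\langle u,\beta\rangle]=h(u)\exp(\|u\|^2/2)$. Together with polar coordinates, this shows that $\mathbb E[a(\beta)\langle u,\beta\rangle^e]$ is a positive constant times $\|u\|^{2t}h(u)$. The two multisets of rows thus have the same sums on $V_d$, and they coincide by Lemma 3. ∎

### A.5 Large Subspaces

We will verify condition 2 of Lemma 2 with $s=2$ by constructing one special model. It has three groups of coordinates. The first identifies the subspace, the second gives access to $\beta$, and the third contains all remaining coordinates. The next lemma handles the third group.

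**Lemma 5.** *For large $M$, there are $\rho\le\log M$, an even $\kappa\le C\log M$, and linear forms $z_1,\dots,z_M$ on $\mathbb R^\rho$ with the following property. Let $4\le M'\le M$, and let $c_\alpha(\beta)$ be polynomials of degree at most four, indexed by $\alpha\in\mathbb N^{M'}$ with $|\alpha|\le4$. If*
$$\sum_\alpha c_\alpha(\beta)\,(\partial^\alpha h)(z_1(\beta),\dots,z_{M'}(\beta))\equiv0$$
*for all symmetric $h$ of degree at most $\kappa$, then every $c_\alpha$ is zero.*

*Proof.* Put $s=\lfloor(\log M)/5\rfloor$ and $\rho=5s$. Regard $\beta$ as a tuple $(b_1,\dots,b_s)$ of univariate polynomials of degree at most four. Let $q$ be a large absolute constant, choose $a_{ic}$ independently and uniformly from $[q]$, and set $z_i(\beta)=\sum_cb_c(a_{ic})$. Let $\mathcal V$ consist of the tuples whose only nonzero entry is $\prod_{a\in A}(X-a)$, with $A\subset[q]$ and $|A|\le4$. Then $|\mathcal V|=O(\log M)$.

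We require the following property.

> (∗) Whenever $|I|\le4$ and $j\notin I$, some $v\in\mathcal V$ satisfies $z_j(v)\ne0$ and $z_i(v)=0$ for all $i\in I$.

For a given $(I,j)$, it can fail only if $a_{jc}\in\{a_{ic}:i\in I\}$ for every $c$. The total failure probability is at most $M^5(4/q)^s<1$. Fix a choice for which (∗) holds. Put $\kappa_0=5|\mathcal V|$ and $\kappa=4(\kappa_0+84)$.

Suppose that some $c_\alpha\ne0$, and let $m$ be the smallest support size of such an $\alpha$. Taking $h=1$ shows that $1\le m\le4$. Now take $h=m_\mu$, where $\mu_a\in\kappa_0+20a+\{0,\dots,4\}$ for $a\le m$. Derivatives with support size greater than $m$ annihilate $h$. Thus $\sum_{|J|=m}R_J=0$, where
$$R_J=\sum_{(i_1,\dots,i_m)}\ \sum_{\operatorname{supp}\alpha=J}c_\alpha\prod_{a=1}^m(\mu_a)_{\alpha_{i_a}}z_{i_a}^{\mu_a-\alpha_{i_a}}.$$
The outer sum runs over the orderings of $J$, and $(\mu)_e$ is the falling factorial.

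Fix $J$. Let $G$ be the product of $\partial_v^5$ over all $v\in\mathcal V$ on which some $z_j$ with $j\in J$ is nonzero. By (∗), for each $I\ne J$ of size $m$, one of these factors annihilates $R_I$. So $GR_J=0$.

By (∗) again, the forms $z_J=(z_j)_{j\in J}$ are independent. Complete them to coordinates $(y,z_J)$, and order monomials lexicographically with the $y$ variables largest. The smallest monomial of $G$ has the form $\partial_{z_J}^\gamma$ with $|\gamma|\le\kappa_0$, and $z_J^\gamma$ divides every monomial of $R_J$. If $R_J\ne0$, its largest monomial divided by $z_J^\gamma$ would occur in $GR_J$ without cancellation. Hence $R_J=0$.

In the term of $R_J$ belonging to one ordering, every exponent of $z_{i_a}$ lies in $\kappa_0+20a+[-4,8]$. Different orderings therefore share no monomial, and each term vanishes separately:
$$\sum_{\operatorname{supp}\alpha=J}c_\alpha z^{-\alpha}\prod_a(\mu_a)_{\alpha_{i_a}}=0.$$
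These products of falling factorials are linearly independent on our grid of values of $\mu$. So $c_\alpha=0$ for every $\alpha$ of support size $m$, a contradiction. ∎

The next lemma supplies the first group of coordinates. It is the source of the constant $c_*$ in the upper bound.

**Lemma 6.** *For every $\varepsilon>0$ and $L\ge1$, there are $n_1\le C_\varepsilon\log(2L)$, a degree $4\le N_1\le(c_*+\varepsilon)\log^2L+C_\varepsilon$, and points $a^{(1)},\dots,a^{(L)}\in(0,\infty)^{n_1}$ with first coordinate one, such that the following holds. On the hyperplane $\eta_1=1$, the forms in*
$$\mathcal G=\operatorname{span}\{\eta^\lambda:\lambda_1\ge\dots\ge\lambda_{n_1}\ge0,\ |\lambda|=N_1\}$$
*can have arbitrary prescribed Taylor polynomials of order four at these $L$ points simultaneously.*

*Proof.* Take a large constant $A$, and put $n_1=\lceil A\sqrt n\rceil$. With $x=\exp(-1/\sqrt{An})$, the number of partitions of size at most $n$ whose parts all exceed $n_1$ is at most
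$$x^{-n}\prod_{i>n_1}(1-x^i)^{-1}\le\exp\big((A^{-1/2}+2\sqrt Ae^{-\sqrt A})\sqrt n\big).$$
Split each partition of $n$ into its large and small parts. For any $\delta>0$ and sufficiently large $A$ and $n$, it follows that at least $\exp((1-\delta)\sqrt{n/c_*})$ partitions of $n$ have all parts at most $n_1$. They correspond to the vectors $m=(m_2,\dots,m_{n_1})\in\mathbb N^{n_1-1}$ with $\sum_iim_i\le n$.

A ball of radius eight about a lattice point contains at most $(2n_1)^{64}$ lattice points. For some $n\le(c_*+\varepsilon/2)\log^2L+C_\varepsilon$, we can therefore greedily choose $L$ such vectors $m^{(k)}$ at pairwise distances greater than eight. Put $N_1=n+4n_1$ and
$$C_k=m^{(k)}+\{\gamma\in\mathbb N^{n_1-1}:|\gamma|\le4\}.$$

Use the coordinates $y_i=\eta_2\cdots\eta_i$ on the positive part of the hyperplane. For $m\in\bigcup C_k$, put $m_1=N_1-\sum_{i\ge2}im_i\ge0$. Then $y^m$ is the restriction of $\prod_{i\ge1}(\eta_1\cdots\eta_i)^{m_i}\in\mathcal G$.

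Let $a^{(k)}$ have coordinates $y_i=t^{2m_i^{(k)}}$, and evaluate there the derivatives $(y\partial_y)^\gamma y^m$ with $|\gamma|\le4$. After scaling rows and columns, the entry in row $(k,\gamma)$ and column $m\in C_{k'}$ is
$$m^\gamma\,t^{\|m-m^{(k')}\|^2-\|m-m^{(k)}\|^2}.$$
It tends to zero as $t\to\infty$ when $k\ne k'$. The diagonal blocks are invertible, because a polynomial of degree at most four that vanishes on $C_k$ is zero. Take $t$ large. ∎

Call a space of polynomials *separating* at $(U_k)$ if the only polynomials $Q_1,\dots,Q_L$ of degree at most four that satisfy
$$\sum_k\mathbb E\big[(Q_k(\partial)f)(U_k\beta)\big]=0\tag{1}$$
for all $f$ in the space are $Q_1=\dots=Q_L=0$. This is a full-rank condition.

**Lemma 7.** *Under the hypotheses of Theorem 1(b), there is $D_1\le(c_*+\varepsilon)\log^2L+C_\varepsilon\log^2M$ such that $\Lambda_{D_1}$ is separating at generic $(U_k)$.*

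*Proof.* One real example suffices. Apply Lemma 5, and apply Lemma 6 with $\varepsilon/2$.

*The model.* Put $n_0=\kappa+4+\rho$. Choose linear forms $\ell_1,\dots,\ell_{n_0}$ on $\mathbb R^\rho$, any $\rho$ of them independent, with $\ell_a=\beta_a$ for $a\le\rho$.

For $j\le\kappa+4$, the products of $j$ distinct $\ell_a$ span all forms of degree $j$. To see this, use only $j+\rho-1$ of the forms. On the common zero line of any $\rho-1$ of them, exactly one product is nonzero. So the products are independent, and their number equals the required dimension.

Let $n=n_1+n_0$, which is at most $M-4$ by Assumption 2. Write $x=(\eta,\xi,\zeta)\in\mathbb R^{n_1}\times\mathbb R^{n_0}\times\mathbb R^{M-n}$. Using only $\rho\le r$ latent coordinates, define
$$U_k\beta=\big(\beta_1a^{(k)};\ \ell_1(\beta),\dots,\ell_{n_0}(\beta);\ z_1(\beta),\dots,z_{M-n}(\beta)\big).$$
Put
$$E=(\eta_1\cdots\eta_{n_1})^{\kappa+6n_0}\prod_{a\le n_0}\xi_a^{\kappa+6(n_0-a)}.$$
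Let $\mathcal T$ be spanned by the products $E\,g_1(\eta)\,g_2(\eta_1,\xi)\,h(\zeta)$, where $g_1\in\mathcal G$, $g_2$ has degree at most five in each variable, and $h$ is symmetric of degree at most $\kappa$. These products have degree at most
$$D_1=N_1+n(\kappa+6n_0)+\kappa+5.$$
The cross term $O_\varepsilon(\log L\log M)$ is at most $(\varepsilon/2)\log^2L+C_\varepsilon\log^2M$, so $D_1$ satisfies the stated bound.

*The space $\mathcal T$ is separating.* Suppose that (1) holds on $\mathcal T$ and that some $Q_k\ne0$. Define linear forms $\nu=(\nu',\nu'')$ by
$$\nu'=(\eta_i-a_i^{(k)}\eta_1)_{i\ge2},\qquad\nu''=\big(\eta_1-\xi_1,\ (\xi_a-\ell_a(\xi_1,\dots,\xi_\rho))_{a>\rho}\big).$$
They vanish on the range of $U_k$, and $(\xi_1,\dots,\xi_\rho,\nu,\zeta)$ is a coordinate system. In these coordinates, $\partial_{\xi_a}$ is the derivative along column $a$ of $U_k$ minus a combination of the $\partial_{\zeta_i}$. Gaussian integration by parts turns derivatives along the columns into Hermite polynomials in $\beta$. Hence the $k$th term of (1) equals
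$$\sum_{|\gamma|+|\alpha|\le4}\mathbb E\big[c_{\gamma\alpha}(\beta)\,(\partial_\nu^\gamma\partial_\zeta^\alpha f)(U_k\beta)\big],$$
where the $c_{\gamma\alpha}$ have degree at most four and are not all zero.

Choose $\gamma=(\gamma',\gamma'')$ with $|\gamma|$ maximal such that some $c_{\gamma\alpha}\ne0$. By Lemma 6 and homogeneity, there is $g_1\in\mathcal G$ that agrees through order four with $\eta_1^{N_1-|\gamma'|}(\nu')^{\gamma'}$ along the line $\mathbb Ra^{(k)}$, and with zero along the other $L-1$ lines. Choose $e\in\{0,1\}$ so that $N_1-|\gamma'|+e$ is even. For multilinear $g_0$, the polynomial
$$f=E\,g_1(\eta)\,\eta_1^e(\nu'')^{\gamma''}g_0(\xi)\,h(\zeta)$$
lies in $\mathcal T$. Only our chosen $k$ and $\gamma$ contribute to (1), which becomes
$$\mathbb E\big[\omega(\beta)\,g_0(\ell(\beta))\,R(\beta)\big]=0,\qquad R=\sum_\alpha c_{\gamma\alpha}\cdot(\partial^\alpha h)(z).$$
Here $\omega$ is a positive constant times a product of even powers of nonzero linear forms. Since $\deg R\le\kappa+4$, we can choose $g_0$ with $g_0(\ell(\beta))=R(\beta)$. Thus $R=0$ for every $h$, contrary to Lemma 5.

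*Passing to symmetric polynomials.* The space $\mathcal T$ has a basis of polynomials $x_1^{\lambda_1}\cdots x_n^{\lambda_n}m_\mu(\zeta)$. The factor $E$ ensures that $\lambda_1\ge\dots\ge\lambda_n\ge\max_a\mu_a$. Put $S_t=\operatorname{diag}(t^n,\dots,t,1,\dots,1)$. By the rearrangement inequality,
$$t^{-\sum_a(n+1-a)\lambda_a}\,m_{(\lambda,\mu)}(S_tx)\longrightarrow x_1^{\lambda_1}\cdots x_n^{\lambda_n}m_\mu(\zeta)\qquad(t\to\infty).$$
So $\{f\circ S_t:f\in\Lambda_{D_1}\}$ is separating at $(U_k)$ for large $t$. Since $Q(\partial)(f\circ S_t)=(Q(S_t\partial)f)\circ S_t$, the space $\Lambda_{D_1}$ is separating at $(S_tU_k)$. ∎

**Proposition 3.** *Under the hypotheses of Theorem 1(b), $D(\theta)\le D_1+2$ for almost every $\theta$.*

*Proof.* Regard each $F_f$ as a polynomial in unrestricted complex parameters $(w_k,U_k)$. We apply Lemma 2 with $s=2$. Let $\mathcal F_0$, $\mathcal F_1$ and $\mathcal F$ be spanned by the $F_f$ with $f\in\Lambda_{D_1}$, $f\in\Lambda_{D_1+2}$ and $f$ symmetric, respectively.

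By Gaussian integration by parts, any combination of parameter derivatives of $F_f$ of order at most two has the form of the left side of (1), with the $Q_k$ independent of $f$. Lemma 7 therefore gives condition 2.

For every polynomial $f$, symmetric or not, the chain rule and integration by parts give
$$F_{x_i\partial_jf}=\sum_{k,a}(U_k)_{ia}\frac{\partial F_f}{\partial(U_k)_{ja}},$$
$$F_{x_ix_jf}=\sum_k\Big[(\Sigma_k)_{ij}\,w_k\frac{\partial}{\partial w_k}+\sum_{m,a}(\Sigma_k)_{im}(U_k)_{ja}\frac{\partial}{\partial(U_k)_{ma}}\Big]F_f.$$
Composing these identities shows that the four maps
$$f\mapsto p_2f,\qquad f\mapsto p_1^2f,\qquad\delta_1f=\sum_ix_i^3\partial_if,\qquad\delta_2f=p_1\sum_ix_i^2\partial_if$$
act on $F_f$ as differential operators of order at most two. Each map preserves symmetry and raises the degree by two.

It remains to check condition 1. Let $\mathcal A$ be the smallest space that contains $1$ and is invariant under the four maps. The symmetric polynomials $g$ with $g\mathcal A\subset\mathcal A$ form an algebra containing $p_2$ and $p_1^2$. By the Leibniz rule, this algebra is invariant under $\delta_1$ and $\delta_2$. Now
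$$\delta_1p_e=ep_{e+2},\qquad\delta_2p_e=ep_1p_{e+1},\qquad\delta_1(p_ap_e)=ap_{a+2}p_e+ep_ap_{e+2}.$$
The first identity yields every $p_e$ with $e$ even. The second yields every $p_1p_e$ with $e\ge3$ odd. By induction on $a$, the third yields every $p_ap_e$ with $a$ and $e$ odd. So $\mathcal A$ contains all symmetric forms of even degree. Forms of odd degree have $F_f=0$, and condition 1 follows.

For generic parameters, the moments through order $D_1+2$ thus determine all symmetric moments. This property is unchanged when $w$ is rescaled, so it holds almost everywhere with $w$ restricted to the simplex. Lemma 1 completes the proof. ∎

### A.6 The Number of Columns

*Proof of Theorem 2.* Each $\widehat F_f$ is unbiased and has variance $O(\sigma^{2D}/N)$. In case (a), it follows that $F_f(\hat\theta)\to F_f(\theta)$ in probability for $f\in\Lambda_D$. Compactness and the definition of $D(\theta)$ give the conclusion.

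For (b), choose $\theta'\not\sim\theta$ with the same symmetric moments through order $D-1$. Let $X$ and $X'$ be independent noiseless columns from the two models, each uniformly permuted. Their moment tensors agree through order $D-1$. The density of $X/\sigma+Z$ relative to that of $Z$ is
$$g(y)=\mathbb E\exp\big(\langle X,y\rangle/\sigma-\|X\|^2/(2\sigma^2)\big).$$
Since $\mathbb EX=0$, Jensen's inequality gives $g\ge1/2$ for large $\sigma$. Define $g'$ in the same way from $X'$. Expanding $\mathbb E[g(Z)g'(Z)]=\mathbb E\exp(\langle X,X'\rangle/\sigma^2)$, and likewise the two squares, gives
$$\chi^2\le2\,\mathbb E(g(Z)-g'(Z))^2=2\sum_{j\ge D}\frac{\|\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2D}).$$
The last step uses $\mathbb E\|X\|^{2j}+\mathbb E\|X'\|^{2j}\le C^jj!$, with $C$ depending on the two models. For $N$ columns, the divergence is at most $(1+O(\sigma^{-2D}))^N-1$, which tends to zero. ∎

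### A.7 Theory Summary

*Proof of Theorem 1.* Part (a) follows from Propositions 1 and 2, since $8j_0=24rK^2$.

The partition asymptotics give $\log\dim\Lambda_D\le(1+o(1))\sqrt{D/c_*}$. With Proposition 1, this yields the lower bound in (b), in fact for every $r$. The upper bound is Proposition 3.

For (c), if $r\ge\log M$, then $M^{1/r}\le e$ and (b) applies. If $r<\log M$, Assumption 2 gives $M\ge2K^3$, so (a) applies. The upper bound then follows from $d_*\le rM^{1/r}$ and $rK^2\le C\log^3M\,\log^2(LM)$. For the lower bound, combine $D(\theta)\ge c\log^2(LM)$ with $M^{1/r}\le2d_*\le D(\theta)+2\log M+4$. ∎
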